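\documentclass[aps,amsmath,amssymb]{revtex4}
\usepackage{bm,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\sech}{\mathop{\mathrm{sech}}\nolimits}

\begin{document}

\title{Identifying a correlation matrix up to signed permutation\\
from the mutual information of a finite symmetric constellation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the statistical mechanical analysis of the Kronecker MIMO model, the transmit correlation $\bm I+\rho R$, where $R$ has zero diagonal, enters through the mutual information of an auxiliary Gaussian channel. The expansion of this quantity in $\rho$ depends only on the spectrum of $R$ up to third order, and eigenvectors first appear at fourth order. We ask how much of $R$ the whole expansion retains. For every finite symmetric real constellation, we prove that the mutual information, as a function of $\rho$ and the signal-to-noise ratio (SNR), determines a real $R$ of given size up to relabeling of the antennas and changes of their signs. For binary symbols, the expansion at one SNR suffices, provided that this SNR lies outside a fixed countable set. For large arrays of bounded degree with finitely many correlation values, the mutual information at weak correlation converges if and only if the densities of all local patterns converge, and its limit determines them. The proofs do not use the replica method.
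\end{abstract}

\maketitle

\section{Introduction}

A linear channel with discrete input symbols is a disordered spin system, and its mutual information is a free energy \cite{Tanaka}. This correspondence is normally used to compute the performance of a given channel. The present paper deals with the inverse problem, in which the performance is given and the channel is to be found.

In the Kronecker model of multi-antenna communication, the channel matrix is $\sqrt{R_{\rm r}}\,\Xi\sqrt{R_{\rm t}}$. Here $\Xi$ has independent Gaussian entries, and $R_{\rm r}$ and $R_{\rm t}$ are the correlation matrices of the receiving and transmitting arrays. The replica analysis of Hatabu, Takeda, and Kabashima \cite{HTK} reduces this model to the spectrum of $R_{\rm r}$ and to the auxiliary channel
\begin{equation}
\label{eq:channel}
r=\sqrt{\chi}\sqrt{R_{\rm t}}\,b+\eta,\qquad R_{\rm t}=\bm I+\rho R .
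\end{equation}
The vector $b$ consists of $K$ i.i.d. symbols, $\eta$ is standard Gaussian noise, $\chi$ is the signal-to-noise ratio (SNR), $\rho$ is the correlation strength, and $R$ has zero diagonal. We write $I_R(\chi,\rho)$ for the mutual information per antenna of Eq.~(\ref{eq:channel}). All of our results concern this function.

For Gaussian symbols, $I_R$ is a log-determinant and depends only on the spectrum of $R$. The same holds for other symbols in the large-system limit when the eigenvectors are Haar distributed, as predicted in Ref.~\cite{TUK} and proved for narrow spectra in Ref.~\cite{LFSW}. For a fixed matrix and discrete symbols, the eigenvectors do matter \cite{PP}. Reference \cite{HTK} located the point at which they enter. For symmetric symbols, the expansion of $I_R$ in $\rho$ is spectral up to third order, and the fourth order contains the two additional sums $\sum_i(R^2)_{ii}^2$ and $\sum_{ij}R_{ij}^4$.

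These sums are far from determining $R$. For example, the adjacency matrices of two cospectral regular graphs share both of them. It is therefore natural to ask what the higher orders add, and which arrays remain indistinguishable to all orders.

We show that, for every finite symmetric real constellation, the only ambiguity is the obvious one. Two real matrices of the same size have the same function $I_R(\chi,\rho)$ if and only if they differ by a signed permutation (Theorem~\ref{th:finite}). No genericity is assumed of the matrices. For binary phase shift keying (BPSK), the series in $\rho$ at a single SNR suffices, apart from countably many exceptional SNRs (Theorem~\ref{th:single}). For sequences of bounded-degree matrices with entries in a finite set, convergence of $I_R$ at weak correlation is equivalent to convergence of the local statistics of $R$ (Theorem~\ref{th:large}).

The closest inverse problem in information theory is the conjecture of Ref.~\cite{GWSV}, in which the channel is scalar and the input law is unknown. In statistical mechanics, the Ising partition function, as a function of temperature and uniform field, does not determine the underlying graph \cite{AM,Vinci}. Borgs, Chayes, Kahn, and Lov\'asz \cite{BCKL} characterized local convergence of bounded-degree graphs by convergence of free energies, using an infinite family of spin systems with arbitrarily many states. Montanari and Ren \cite{MR} recently proved that local convergence implies convergence of Ising free energies under a spectral condition. Theorem~\ref{th:large} obtains both implications from a single two-state model with two parameters.

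Several classical ideas are used. We expand the mutual information by means of an incremental channel \cite{GSV}, as is done to all orders in Ref.~\cite{Nguyen}, and we organize the result as a linked-cluster expansion. The principle that divergent series with different growth rates are algebraically independent is familiar from resurgence theory \cite{Ecalle}, and we prove the case that we need by an estimate of Bender's type \cite{Bender}. We also use a case of Borel's theorem on sums of exponentials \cite{Borel}. These tools are linked by Eq.~(\ref{eq:top}), which sums the highest-degree terms of all orders and displays the matrix in a Gaussian exponent.

Section \ref{sec:analysis} treats finite arrays, Section \ref{sec:single} treats a single SNR, and Section \ref{sec:large} treats large arrays, including banded chains. Section \ref{sec:summary} is a summary. Two technical estimates are given in the Appendix.

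\section{Analysis}
\label{sec:analysis}

All variables are real unless stated otherwise. The symbols have a law $P$ on a finite set ${\cal B}\subset\mathbb{R}$ with at least two points, and $P(a)=P(-a)>0$ for $a\in{\cal B}$. Rescaling the symbols only rescales $\chi$, so we take the minimum distance in ${\cal B}$ to be $2$. BPSK is the case ${\cal B}=\{\pm1\}$.

The letters $R$ and $A$ denote symmetric matrices with zero diagonal, and $R_V$ is the principal submatrix on an index set $V$. We call $R$ and $R'$ \emph{equivalent} if $R'=g^TRg$ for a signed permutation matrix $g$. Equivalent matrices clearly have the same mutual information. A matrix is \emph{connected} if the graph of its nonzero entries is connected. A \emph{pattern} is an equivalence class of connected matrices of size at least two. We denote a pattern by any representative $A$, and its size by $|A|$. Its \emph{density} in a $K\times K$ matrix $R$ is
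\begin{equation}
d_A(R)=\frac1K\,\#\{V:\ R_V\text{ is equivalent to }A\}.
\end{equation}

\subsection{Expansion in connected patterns}

Let $x_1,\dots,x_K$ be independent with finitely supported laws $\mu=(\mu_1,\dots,\mu_K)$, and let $\langle\cdot\rangle$ denote the average over $x$. For $S\succeq0$, let $F(S;\mu)$ be the mutual information between $x$ and $\sqrt S x+\eta$. Any other channel matrix with Gram matrix $S$ gives the same value. We write $F(S)$ when every $\mu_i$ equals $P$, so that $I_R=F(\chi\bm I+\chi\rho R)/K$. We have
\begin{equation}
\label{eq:F}
F(S;\mu)=\tfrac12\langle x^TSx\rangle-\E\,(Z\ln Z)(\zeta),\qquad
Z(y)=\big\langle e^{y\cdot x-x^TSx/2}\big\rangle,\qquad \zeta\sim{\cal N}(0,S),
\end{equation}
because $Z(\sqrt S r)$ is the density of the output relative to the noise. For complex $S$ near a positive definite matrix and real $y$, every term of $Z(y)$ has argument less than $\pi/3$ in modulus. The Gaussian integral in Eq.~(\ref{eq:F}) is then holomorphic in $S$. Thus $F$ is real-analytic on the positive definite cone.

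Now replace $S$ by $uS$, and put $\D=\frac12\nabla_y^TS\nabla_y$. Differentiating the Gaussian average with respect to $u$ amounts to applying $\partial_u+\D$ to the integrand. Every derivative of $Z\ln Z$ is $O(e^{C|y|})$, uniformly for $0\le u\le1$ and for laws on a fixed finite set. Hence $F(uS;\mu)$ has a Taylor expansion at $u=0+$, with remainders uniform in $\mu$, given by the formal series
\begin{equation}
\label{eq:series}
\sum_{k\ge1}u^kF_k(S;\mu)=\frac u2\langle x^TSx\rangle-\Big[e^{u\D}(Z\ln Z)\Big]_{y=0},
\qquad Z=e^{-u\D}\langle e^{y\cdot x}\rangle .
\end{equation}
Each $F_k$ is a polynomial with rational coefficients in the entries of $S$ and the moments of the $\mu_i$. It is homogeneous of degree $k$ in $S$.

Mutual information is additive over diagonal blocks of $S$. It is unchanged when a law $\mu_i$ is translated, when an index whose law is a point mass is deleted, and when a signed permutation is applied to both $S$ and $x$. The polynomials $F_k$ inherit these properties for $S\succeq0$, and therefore for all symmetric $S$.

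For a matrix $A$ of size $n$, define
\begin{equation}
\label{eq:J}
J_k(A;\mu)=\sum_{W\subset\{1,\dots,n\}}(-1)^{n-|W|}F_k(A_W;\mu_W),
\qquad \bar J_{A,k}(\chi)=\E\,J_k(A;\mu).
\end{equation}
In the expectation, the $\mu_i$ are independent copies of the posterior law of one symbol sent through a scalar Gaussian channel of SNR $\chi$. By the symmetry of $P$, the function $\bar J_{A,k}$ depends only on the equivalence class of $A$.

\begin{lemma}
\label{lem:expansion}
The polynomial $J_k(A;\mu)$ vanishes if $A$ is disconnected, if some $\mu_i$ is a point mass, or if $|A|>k+1$. For $k\ge1$,
\begin{equation}
\label{eq:coefficient}
\frac1{k!}\,\partial_\rho^kI_R(\chi,0)=\chi^k\sum_Ad_A(R)\,\bar J_{A,k}(\chi),
\end{equation}
where the sum is over patterns.
\end{lemma}

\begin{proof}
In the first two cases, $F_k(A_W;\mu_W)$ is a sum of terms each of which is insensitive to whether some fixed index belongs to $W$. The alternating sum is therefore zero. It follows that, in every monomial of $J_k$ in the entries of $A$, the edges form a connected graph on all $n$ indices. This requires $n\le k+1$.

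For $S\succeq0$ and $u\ge0$, a channel with Gram matrix $\chi\bm I+uS$ is equivalent to two observations with independent noises and Gram matrices $\chi\bm I$ and $uS$. The chain rule gives
\[
F(\chi\bm I+uS)=F(\chi\bm I)+\E F(uS;\mu).
\]
Thus the $k$th Taylor coefficient of the left-hand side is $\E F_k(S;\mu)$. Both are polynomials in $S$, so we may set $S=R$. Inverting Eq.~(\ref{eq:J}) gives $F_k(R;\mu)=\sum_VJ_k(R_V;\mu_V)$. Singletons contribute nothing because $R$ has zero diagonal, and Eq.~(\ref{eq:coefficient}) follows.
\end{proof}

\subsection{Behavior at high SNR}

When each $\mu_i$ is the law on $\{\pm1\}$ with mean $t_i$, we write $F_k(A;t)$ and $J_k(A;t)$. By Lemma~\ref{lem:expansion}, $J_k(A;t)$ is divisible by $\prod_i(1-t_i^2)$. The part of it that is even in every $t_i$ can therefore be written uniquely as
\[
\sum_{l_1,\dots,l_n\ge1}\gamma(l)\prod_i(1-t_i^2)^{l_i}.
\]
Define
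\begin{equation}
\label{eq:Pi}
\Pi_{A,k}(m_1,m_2,\dots)=\sum_l\gamma(l)\,m_{l_1}\cdots m_{l_n}.
\end{equation}
This polynomial is homogeneous of degree $n=|A|$ and depends only on the pattern and on $k$.

Call two symbols \emph{close} if their distance is $2$. For a close pair $\{a,a+2\}$, put
\[
p_a=\sqrt{P(a)P(a+2)},\qquad h_a=\tfrac12\ln[P(a+2)/P(a)].
\]
With $z$ a standard Gaussian variable, let
\begin{equation}
\label{eq:m}
m_l(\chi)=2e^{-\chi/2}\sum_ap_a\,\E\sech^{2l-1}(h_a+\sqrt\chi z),\qquad l\ge1,
\end{equation}
where the sum is over close pairs.

\begin{lemma}
\label{lem:binary}
There is $\delta\in(0,1/2]$, depending only on ${\cal B}$, such that, as $\chi\to\infty$,
\[
\bar J_{A,k}(\chi)=\Pi_{A,k}(m(\chi))+O\big(e^{-(|A|/2+\delta)\chi}\big).
\]
For BPSK, the error term is zero for every $\chi$.
\end{lemma}

\begin{proof}
Let $f$ be a polynomial in the probabilities of a law on ${\cal B}$ that vanishes at all point masses. Put
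\[
v_a(y)=P(a)(\chi/2\pi)^{1/2}e^{-\chi(y-a)^2/2},\qquad \tilde f(v)=|v|_1f(v/|v|_1).
\]
Then $\E f(\mu_1)=\int\tilde f(v(y))\,dy$. The function $\tilde f$ is Lipschitz on the nonnegative orthant and vanishes on the coordinate axes. With $e_a$ denoting the coordinate vectors, we claim that
\begin{equation}
\label{eq:pairs}
\tilde f(v)=\sum_{\{a,a'\}\ {\rm close}}\tilde f(v_ae_a+v_{a'}e_{a'})
+O\Big(\sum_{|a-a'|>2}\sqrt{v_av_{a'}}\Big).
\end{equation}
Among any three symbols, two are not close. Hence the third largest coordinate of $v$ is bounded by the error term, and we may set all but the two largest coordinates to zero. If the two remaining symbols are close, the left-hand side equals the first sum. Otherwise that sum is zero, and the left-hand side is at most a constant times the second largest coordinate, which is again bounded by the error term. This proves Eq.~(\ref{eq:pairs}).

We have $\int\sqrt{v_av_{a'}}\,dy\le e^{-\chi(a-a')^2/8}$. Thus the first sum in Eq.~(\ref{eq:pairs}) has integral $O(e^{-\chi/2})$, and the error has integral $O(e^{-(1/2+\delta)\chi})$. For BPSK, there is no error.

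By Lemma~\ref{lem:expansion}, $J_k(A;\mu)$ is fixed by the projection $f\mapsto f-\sum_a\mu_i(a)f(\delta_a)$ in each variable $\mu_i$. It is therefore a finite sum of products $\prod_if_i(\mu_i)$, with each $f_i$ as above. Up to the stated error, we may replace every factor by its close-pair terms.

On the pair $\{a,a+2\}$, use the variable $h=\chi(y-a-1)+h_a$. The normalized weights form a translate of the law on $\{\pm1\}$ with mean $t=\tanh h$, and
\[
(v_a+v_{a+2})\,dy=2p_ae^{-\chi/2}\cosh h\ {\cal N}(h_a,\chi)(dh).
\]
Let $\nu$ be the image under $h\mapsto t$ of the sum of these measures. By translation invariance, the main term is $\int J_k(A;t)\,d\nu^{\otimes n}$. The measure $\nu$ is symmetric, and $\int(1-t^2)^l\,d\nu=m_l(\chi)$. The main term is thus $\Pi_{A,k}(m(\chi))$.
\end{proof}

The next lemma allows the infinitely many functions $m_l$ of the one parameter $\chi$ to be treated as independent variables.

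\begin{lemma}
\label{lem:moments}
If $\Pi$ is a nonzero homogeneous real polynomial of degree $n$, then $\Pi(m(\chi))\sim C\chi^{-s}e^{-n\chi/2}$ as $\chi\to\infty$, for some $s$ and some $C\ne0$. In particular, the functions $m_1,m_2,\dots$ are algebraically independent over $\mathbb{R}$.
\end{lemma}

\begin{proof}
We use the identities
\[
\sech h=\frac12\int\frac{e^{i\xi h}\,d\xi}{\cosh(\pi\xi/2)},\qquad
j(j+1)\sech^{j+2}h=(j^2-\partial_h^2)\sech^jh .
\]
They give
\begin{equation}
\label{eq:fourier}
m_l(\chi)=\frac{e^{-\chi/2}}{(2l-2)!}\int e^{-\chi\xi^2/2}\psi_l(\xi)\,d\xi,\qquad
\psi_l(\xi)=\frac{\sum_ap_a\cos(h_a\xi)}{\cosh(\pi\xi/2)}\prod_{j=1}^{l-1}\big(\xi^2+(2j-1)^2\big).
\end{equation}
The product cancels the first $l-1$ pairs of poles, and $\sum_ap_a\cos(h_a\xi)$ is positive on the imaginary axis. The singularities of the even function $\psi_l$ nearest to the origin are therefore simple poles at $\pm i(2l-1)$. Its coefficient of $\xi^{2k}$ is asymptotic to a nonzero multiple of $(-1)^k(2l-1)^{-2k}$.

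By Watson's lemma, $\chi^{1/2}e^{\chi/2}m_l(\chi)$ has an asymptotic series $f_l(1/\chi)=\sum_kf_{l,k}\chi^{-k}$, with
\begin{equation}
\label{eq:growth}
f_{l,k}\sim C_l(-1)^k(2k-1)!!\,(2l-1)^{-2k}\quad(k\to\infty),\qquad C_l\ne0 .
\end{equation}
In the first part of the Appendix, we show that formal series satisfying Eq.~(\ref{eq:growth}) are algebraically independent. Thus $\chi^{n/2}e^{n\chi/2}\Pi(m(\chi))$ has the nonzero asymptotic series $\Pi(f)$, which is the first assertion. For an inhomogeneous polynomial, the homogeneous part of lowest degree dominates as $\chi\to\infty$, which gives the second.
\end{proof}

\subsection{Terms of highest degree}

It remains to recover the patterns from the polynomials $\Pi_{A,k}$. Let $\T$ be the linear map on power series defined by
\[
\T\prod_{i=1}^nt_i^{\alpha_i}=\prod_{i=1}^n\frac{w_i^{\alpha_i-2}}{(\alpha_i-2)!}
\]
when every $\alpha_i\ge2$, with all other monomials sent to zero. Let $\X$ be the algebra of entire functions on $\mathbb{C}^n$ that are bounded by $Ce^{C|w|}$ for some $C$. It contains the polynomials and is closed under differentiation. Put
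\[
M_A(t)=\sum_{\cal M}\prod_{\{i,j\}\in{\cal M}}(-A_{ij}t_it_j),\qquad
B_A=\T(M_A\ln M_A),\qquad Q_A(w)=\tfrac12w^TAw,
\]
where ${\cal M}$ runs over all matchings, including the empty one. Thus $M_A$ is the monomer--dimer polynomial of $A$ \cite{HL}.

\begin{lemma}
\label{lem:top}
Let $A$ be connected, of size $n\ge2$. Then $J_k(A;t)$ has degree at most $2k$ in $t$, and its part $J_k^{\rm top}$ of degree $2k$ satisfies
\begin{equation}
\label{eq:top}
\T\sum_{k\ge1}J_k^{\rm top}(A;t)=-e^{Q_A(w)}B_A(w).
\end{equation}
Moreover, $B_A$ is a nonzero element of $\X$.
\end{lemma}

\begin{proof}
For binary laws, Eq.~(\ref{eq:series}) with $S=A$ has
\[
Z=e^{-u\D}\prod_i(\cosh y_i+t_i\sinh y_i),\qquad \D=\sum_{i<j}A_{ij}\partial_{y_i}\partial_{y_j}.
\]
Give $t_i$, $y_i$, and $u$ the degrees $1$, $-1$, and $-2$, respectively. The operator $u\D$ preserves degree, and all terms of $Z$ have degree at most zero. This proves the degree bound for $F_k$, and hence for $J_k$.

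On series with terms of degree at most zero, taking the part of degree zero commutes with products, logarithms, and $e^{\pm u\D}$. In that part, the power of $u$ is fixed by the other exponents, so we set $u=1$. The part of $Z$ of degree zero is then
\[
Z_*=e^{-\D}\prod_i(1+t_iy_i)=M_A(\tau)\prod_i(1+t_iy_i),\qquad \tau_i=\frac{t_i}{1+t_iy_i}.
\]
The map $\T$ annihilates $t^TAt$ and all terms of Eq.~(\ref{eq:J}) in which $W$ is a proper subset. The left-hand side of Eq.~(\ref{eq:top}) is therefore $-[e^{\D}\T(Z_*\ln Z_*)]_{y=0}$. Now
\[
Z_*\ln Z_*=(M_A\ln M_A)(\tau)\prod_i(1+t_iy_i)+\sum_iZ_*\ln(1+t_iy_i).
\]
The $i$th term of the last sum is affine in each $t_j$ with $j\ne i$, so $\T$ annihilates it. In one variable, for $\alpha\ge2$,
\[
\T\big[t^\alpha(1+ty)^{1-\alpha}\big]
=\sum_{j\ge0}\binom{\alpha-2+j}{j}\frac{(-y)^jw^{\alpha-2+j}}{(\alpha-2+j)!}
=e^{-wy}\,\T t^\alpha .
\]
For $\alpha=0,1$, the first and last expressions are both zero. Hence $\T(Z_*\ln Z_*)=e^{-w\cdot y}B_A(w)$. Since $\D e^{-w\cdot y}=Q_A(w)e^{-w\cdot y}$, we obtain Eq.~(\ref{eq:top}).

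The function $M_A\ln M_A$ is analytic near the origin, so its coefficients grow at most geometrically. This gives $B_A\in\X$.

To prove that $B_A\ne0$, we first show that $M=M_A$ is irreducible. Since $M$ is affine in each variable, two nonconstant factors would involve disjoint sets of variables. Since $M$ has constant term $1$ and no linear terms, neither factor would have linear terms. There would then be no term $t_it_j$ joining the two sets, contrary to the connectedness of $A$.

We have $B_A=0$ exactly when $N=\partial_{t_1}^2\cdots\partial_{t_n}^2(M\ln M)$ vanishes. In the chain-rule expansion of $N$, the logarithm does not survive, because $\partial_{t_i}^2M=0$. For $j\ge2$, the $j$th derivative of $s\ln s$ is $(-1)^j(j-2)!\,s^{1-j}$. Thus $M^{2n-1}N$ is a polynomial, and
\[
M^{2n-1}N\equiv(2n-2)!\prod_i(\partial_{t_i}M)^2\pmod M .
\]
Each $\partial_{t_i}M$ is nonzero and has lower degree than the irreducible polynomial $M$. The right-hand side is therefore not divisible by $M$, and $N\ne0$.
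\end{proof}

In Eq.~(\ref{eq:top}), the matrix appears in a quadratic exponent, whereas $B_A$ grows at most exponentially. The following case of Borel's theorem shows that the contributions of different matrices cannot cancel.

\begin{lemma}
\label{lem:borel}
If $Q_1,\dots,Q_N$ are distinct quadratic forms, $f_j\in\X$, and $\sum_je^{Q_j}f_j=0$, then every $f_j$ is zero.
\end{lemma}

\begin{proof}
Take a counterexample with the fewest terms. All its $f_j$ are nonzero, $N\ge2$, and we may assume that $Q_1=0$. The operator $f_1\partial_i-(\partial_if_1)$ annihilates the first term and maps each space $e^{Q_j}\X$ into itself. By minimality, it annihilates every term. This holds for all $i$, so $e^{Q_2}f_2$ is a constant multiple of $f_1$ and belongs to $\X$.

Restrict to a complex line through the origin, with coordinate $s$, on which $f_2\not\equiv0$ and $Q_2=qs^2$ with $q\ne0$. The bounds on $f_2$ and $e^{Q_2}f_2$ give
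\[
\ln|f_2(s)|\le C+C|s|-\max\{{\rm Re}(qs^2),0\}.
\]
The mean of $\ln|f_2|$ over the circle $|s|=r$ then tends to $-\infty$ as $r\to\infty$. This contradicts Jensen's formula.
\end{proof}

Define the \emph{weight} of a monomial $m_{l_1}\cdots m_{l_n}$ to be $\sum_il_i$. By Lemma~\ref{lem:top}, every monomial of $\Pi_{A,k}$ has weight at most $k$.

\begin{lemma}
\label{lem:poly}
Fix $n\ge2$ and $l_0\ge0$, and let $c_A$ be real numbers indexed by finitely many patterns of size $n$. Suppose that, for every $k$, the polynomial $\sum_Ac_A\Pi_{A,k}$ contains no monomial of weight $k$ whose indices all exceed $l_0$. Then every $c_A$ is zero.
\end{lemma}

\begin{proof}
Summing over all signed permutations $g$, put
\[
\Theta(w)=\sum_Ac_A\sum_ge^{Q_A(gw)}B_A(gw).
\]
This function is even in every variable. When $\sum_il_i=k$, the number $\gamma(l)$ in Eq.~(\ref{eq:Pi}) is $(-1)^k$ times the coefficient of $\prod_it_i^{2l_i}$ in $J_k^{\rm top}$. By Eq.~(\ref{eq:top}), the coefficient of $\prod_iw_i^{2l_i-2}$ in $\Theta$ is therefore a nonzero multiple of the coefficient of $\prod_im_{l_i}$ in $\sum_Ac_A\Pi_{A,k}$. The hypothesis now gives
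\begin{equation}
\label{eq:killed}
(\partial_{w_1}\cdots\partial_{w_n})^{2l_0}\,\Theta=0 .
\end{equation}

We have $Q_A(gw)=Q_{g^TAg}(w)$ and $B_A(gw)=B_{g^TAg}(w)$. Thus $\Theta$ is a linear combination of the functions $e^{Q_{A'}}B_{A'}$ for distinct matrices $A'$. The coefficient of each is a positive multiple of the corresponding $c_A$.

Each $\partial_{w_i}$ maps $e^{Q_{A'}}\X$ into itself, and it does so injectively. Indeed, a function in its kernel is unchanged when we set $w_i=0$. That substitution changes the quadratic form, since row $i$ of $A'$ is nonzero, so the function vanishes by Lemma~\ref{lem:borel}. Since $B_{A'}\ne0$, applying Lemma~\ref{lem:borel} to Eq.~(\ref{eq:killed}) shows that every $c_A$ is zero.
\end{proof}

\subsection{Identification of the correlation matrix}

\begin{lemma}
\label{lem:independent}
Let $c_A$ be real numbers indexed by patterns, with only finitely many nonzero for each size. If $\sum_Ac_A\bar J_{A,k}(\chi)=0$ for all $k\ge1$ and $\chi>0$, then every $c_A$ is zero.
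\end{lemma}

\begin{proof}
Otherwise, let $n$ be the smallest size for which some $c_A$ is nonzero. For each $k$, the sum is finite by Lemma~\ref{lem:expansion}. Lemma~\ref{lem:binary} and the bound $m_l=O(e^{-\chi/2})$ give
\[
\sum_{|A|=n}c_A\Pi_{A,k}(m(\chi))=O\big(e^{-(n/2+\delta)\chi}\big).
\]
By Lemma~\ref{lem:moments}, the polynomial $\sum_{|A|=n}c_A\Pi_{A,k}$ is zero for every $k$. This contradicts Lemma~\ref{lem:poly} with $l_0=0$.
\end{proof}

We can now answer the question posed in the Introduction.

\begin{theorem}
\label{th:finite}
Let the symbols have a symmetric law on a finite subset of $\mathbb{R}$ with at least two points. Let $R$ and $R'$ be real symmetric $K\times K$ matrices with zero diagonal. Suppose that $I_R=I_{R'}$ on a nonempty open set of pairs $(\chi,\rho)$ for which $\chi>0$ and both correlation matrices are positive definite. Then $R'=g^TRg$ for a signed permutation matrix $g$.
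\end{theorem}

\begin{proof}
The admissible pairs form the product of $(0,\infty)$ with an open interval containing $\rho=0$. By analyticity, $I_R=I_{R'}$ on this whole domain. Equation (\ref{eq:coefficient}) and Lemma~\ref{lem:independent} give $d_A(R)=d_A(R')$ for every pattern.

The count $Kd_A(R)$ is the number of connected components of $R$ of type $A$, plus the number of occurrences of $A$ in larger components. By downward induction on size, $R$ and $R'$ have equally many components of each type. The remaining indices are isolated, and their numbers also agree.
\end{proof}

We add three remarks.

First, the theorem applies to a complex channel with Hermitian $R$ when the real and imaginary parts of each symbol are independent with law $P$. This includes QPSK and square QAM. Such a channel is a real channel of size $2K$ with matrix
\[
\tilde R=\begin{pmatrix}{\rm Re}\,R&-{\rm Im}\,R\\ {\rm Im}\,R&{\rm Re}\,R\end{pmatrix}.
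\]
Two complex arrays of the same size therefore have the same mutual information function exactly when their real forms $\tilde R$ are equivalent.

Second, no fixed order in $\rho$ suffices for all $K$. One cycle of length $2n$ and two cycles of length $n$ have the same densities for all patterns of size less than $n$. By Lemma~\ref{lem:expansion}, their expansions agree through order $n-2$.

Third, finitely many exact values of $I_R$ do suffice. Sontag's theorem \cite{Sontag} concerns a real-analytic function of a $d$-dimensional parameter and of an experiment ranging over a connected analytic manifold. It states that almost every list of $2d+1$ experiments separates all pairs of parameters that any experiment separates. Here $d=K(K-1)/2$. Hence the values of $I_R$ at almost any $K(K-1)+1$ points of $(0,\infty)\times(-1,1)$ separate all inequivalent $K\times K$ matrices of operator norm less than one.

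\section{A single signal-to-noise ratio}
\label{sec:single}

For BPSK, Eq.~(\ref{eq:m}) becomes $m_l(\chi)=\E\sech^{2l}(\chi+\sqrt\chi z)$, and Lemma~\ref{lem:binary} is exact. We can then dispense with the variation of the SNR.

\begin{theorem}
\label{th:single}
For BPSK, there is a countable set ${\cal E}\subset(0,\infty)$ with the following property. Let $\chi>0$ lie outside ${\cal E}$, and let $R$ and $R'$ be real symmetric matrices of any common size, with zero diagonal. If $I_R(\chi,\rho)$ and $I_{R'}(\chi,\rho)$ have the same Taylor series at $\rho=0$, then $R$ and $R'$ are equivalent.
\end{theorem}

\begin{proof}
Let ${\cal E}$ be the set of $\chi$ at which the numbers $m_l(\chi)$ satisfy a nontrivial polynomial relation with rational coefficients. By Eq.~(\ref{eq:fourier}) and Lemma~\ref{lem:moments}, each nonzero polynomial gives a nonzero real-analytic function of $\chi$. Hence ${\cal E}$ is countable.

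Fix $\chi\notin{\cal E}$, and let $\mathbb{K}$ be the field generated over $\mathbb{Q}$ by the entries of $R$ and $R'$. Put $c_A=d_A(R)-d_A(R')$ and $\Pi_k=\sum_Ac_A\Pi_{A,k}$. The coefficients of $\Pi_k$ belong to $\mathbb{K}$. By Eq.~(\ref{eq:coefficient}), $\Pi_k(m(\chi))=0$ for every $k$.

The numbers $m_l(\chi)$ are algebraically independent over $\mathbb{Q}$, but they need not be so over $\mathbb{K}$. However, the integer
\[
N-{\rm trdeg}_{\mathbb{K}}\,\mathbb{K}\big(m_1(\chi),\dots,m_N(\chi)\big)
\]
is nondecreasing in $N$ and is at most ${\rm trdeg}_{\mathbb{Q}}\mathbb{K}<\infty$. It is therefore constant for $N\ge l_0$, for some $l_0$. Consequently, the numbers $m_l(\chi)$ with $l>l_0$ are algebraically independent over $\mathbb{K}(m_1(\chi),\dots,m_{l_0}(\chi))$.

Thus $\Pi_k$ becomes the zero polynomial once its first $l_0$ variables are given their numerical values. This substitution does not alter the coefficient of a monomial of weight $k$ in the other variables, because $\Pi_k$ has no monomial of larger weight. All such coefficients therefore vanish. Monomials of degree $n$ come only from patterns of size $n$, so Lemma~\ref{lem:poly} applies to each size separately. It gives $c_A=0$ for all $A$, and we conclude as in Theorem~\ref{th:finite}.
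\end{proof}

\section{Large arrays}
\label{sec:large}

\subsection{Sparse correlation matrices}

Fix an integer $\Delta$ and a finite set of real numbers. Let ${\cal R}$ be the class of symmetric matrices with zero diagonal, of any size, that have at most $\Delta$ nonzero entries in each row, all taken from this set. Only finitely many patterns of each size occur in ${\cal R}$, and the density of each is bounded. We consider the region of weak correlation
\[
\Omega_\epsilon=\{(\chi,\rho):\ \chi>0,\ (1+\chi)|\rho|<\epsilon\}.
\]
The following lemma is proved in the second part of the Appendix.

\begin{lemma}
\label{lem:uniform}
There is $\epsilon_0>0$, depending only on $P$ and ${\cal R}$, such that the following statements hold in $\Omega_{\epsilon_0}$.

(a) For each $k\ge1$ and each $\chi$, the derivative $\partial_\rho^kI_R$ is bounded uniformly in $\rho$ and $R\in{\cal R}$.

(b) For each $(\chi,\rho)$, the function $R\mapsto I_R$ is a uniform limit on ${\cal R}$ of affine functions of finitely many densities.
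\end{lemma}

\begin{theorem}
\label{th:large}
Let the symbols be as in Theorem~\ref{th:finite}, let $0<\epsilon\le\epsilon_0$, and let $R_N\in{\cal R}$. Then $I_{R_N}$ converges pointwise on $\Omega_\epsilon$ if and only if $d_A(R_N)$ converges for every pattern $A$. Two such convergent sequences have the same limiting mutual information on $\Omega_\epsilon$ if and only if they have the same limiting densities.
\end{theorem}

\begin{proof}
If the densities converge, Lemma~\ref{lem:uniform}(b) shows that $I_{R_N}$ converges to a limit determined by their limits.

Conversely, suppose that $I_{R_N}\to I_\infty$. By Lemma~\ref{lem:uniform}(a) and the Arzel\`a--Ascoli theorem, all derivatives with respect to $\rho$ converge as well. By Eq.~(\ref{eq:coefficient}), every subsequential limit $(d_A)$ of the densities satisfies
\[
\frac1{k!}\,\partial_\rho^kI_\infty(\chi,0)=\chi^k\sum_Ad_A\bar J_{A,k}(\chi)
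\qquad(k\ge1,\ \chi>0).
\]
By Lemma~\ref{lem:independent}, these equations determine $(d_A)$. The densities range over a countable product of bounded intervals, so they converge to this unique limit point.
\end{proof}

For adjacency matrices, equivalence is graph isomorphism, and the densities are those of connected induced subgraphs. For bounded-degree graphs, their convergence is equivalent to local, or Benjamini--Schramm, convergence \cite{BCKL}. Thus such a sequence of graphs converges locally if and only if its BPSK mutual information converges on $\Omega_\epsilon$.

\subsection{Banded chains}

Reference \cite{HTK} studies in detail the chain in which only adjacent antennas are correlated. More generally, let $R_{ij}=c_{|i-j|}$ for $1\le i,j\le K$, where $c_0=0$ and only finitely many $c_j$ are nonzero. We assume that the indices of the nonzero $c_j$ have greatest common divisor one. Otherwise, the array consists of interleaved independent chains. As $K\to\infty$, each density converges, and its limit is positive exactly when the pattern occurs in the infinite chain on $\mathbb{Z}$.

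\begin{corollary}
For the symbols of Theorem~\ref{th:finite} and any sufficiently small $\epsilon$, two such chains have the same limiting mutual information on $\Omega_\epsilon$ if and only if either $c'_j=c_j$ for all $j$, or $c'_j=(-1)^jc_j$ for all $j$.
\end{corollary}

\begin{proof}
Reversing the sign of every second antenna proves sufficiency.

Conversely, Theorem~\ref{th:large} shows that every finite connected piece of the first infinite chain occurs in the second. By translation, local finiteness, and a diagonal argument, there are an injection $\phi:\mathbb{Z}\to\mathbb{Z}$ with $\phi(0)=0$ and signs $s_i$ such that $R'_{\phi(i)\phi(j)}=s_is_jR_{ij}$. The two graphs are regular of the same degree, since their edge densities agree. The image of $\phi$ is therefore closed under adjacency, and $\phi$ is onto.

Every isomorphism between connected Cayley graphs of finite degree on torsion-free nilpotent groups is affine \cite{MMV}. For the group $\mathbb{Z}$, this gives $\phi(i)=\pm i$ with a fixed sign. Hence $c'_j=s_is_{i+j}c_j$ for all $i$. The integers $j$ for which $s_is_{i+j}$ is independent of $i$ form a subgroup of $\mathbb{Z}$. This subgroup contains every $j$ with $c_j\ne0$, and so it contains $1$. The signs are thus constant or alternating.
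\end{proof}

\section{Summary}
\label{sec:summary}

The fourth-order correction of Ref.~\cite{HTK} is the first of a sequence of nonspectral terms that, together with the lower orders, determine the correlation matrix up to signed permutation. This holds for every finite symmetric real constellation when both the SNR and the correlation strength vary. For BPSK, it holds at every fixed SNR outside a countable set. For large arrays of bounded degree with finitely many correlation values, the same terms determine all local statistics.

We have not decided whether the exceptional set in Theorem~\ref{th:single} can be taken to be empty. Nor have we decided whether the dependence on the SNR at one fixed nonzero $\rho$ determines every real $R$. Complex constellations that are not products, such as 8-PSK, are not covered. Finally, the results concern exact values of the mutual information, and they provide neither an error estimate nor an efficient reconstruction algorithm.

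\appendix*
\section{Estimates used in the analysis}

\subsection{Algebraic independence of the divergent series}

Let $f_l(z)=\sum_kf_{l,k}z^k$ satisfy Eq.~(\ref{eq:growth}). Suppose that $\Pi(f_1,f_2,\dots)=0$, where $\Pi$ is a nonzero real polynomial of the smallest possible degree. Let $l$ be the smallest index of a variable that occurs in $\Pi$. By minimality, $(\partial_l\Pi)(f)$ is nonzero. Write its leading term as $qz^d$.

Put $a_k=(2k-1)!!=2^{-k}k!\binom{2k}k$. After rescaling $z$, the ratio $|f_{l,k}|/a_k$ tends to a positive constant. The other series that occur in $\Pi$ then satisfy $f_{j,k}=O(a_k\theta^k)$ for some $\theta<1$. The inequality $\binom{2i}i\binom{2k-2i}{k-i}\le\binom{2k}k$ gives
\begin{equation}
\label{eq:conv}
a_ia_{k-i}\le a_k\binom ki^{-1}.
\end{equation}
Since $\sum_i\binom ki^{-1}\le3$, the series with coefficients $O(a_k)$ form an algebra. In particular, every $(\partial_j\Pi)(f)$ belongs to it.

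For large $k$, let $\bar f_j$ be the truncation of $f_j$ to degrees at most $k/2$. The product of two tails has order greater than $k$. Taylor's formula therefore gives
\begin{equation}
\label{eq:split}
0=[z^k]\Pi(f)=[z^k]\Pi(\bar f)+\sum_j\sum_{i<k/2}f_{j,k-i}\,[z^i](\partial_j\Pi)(f).
\end{equation}

The first term is a sum of polynomially many products of coefficients. In each product, the indices are at most $k/2$ and sum to $k$. They can be divided into two groups, each with sum between $k/4$ and $3k/4$. By Eq.~(\ref{eq:conv}), each product is $O(a_k2^{-k/4})$.

The terms with $j\ne l$ contribute $O(a_k\theta^{k/2})$. The term with $j=l$ equals $qf_{l,k-d}+O(a_kk^{-d-1})$, because $\sum_{d<i<k/2}\binom ki^{-1}=O(k^{-d-1})$.

Finally, $|f_{l,k-d}|$ is at least a positive constant times $a_kk^{-d}$ for large $k$. The right-hand side of Eq.~(\ref{eq:split}) is then nonzero, which is a contradiction.

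\subsection{Uniform estimates at weak correlation}

We prove Lemma~\ref{lem:uniform}. Put $u=\chi\rho$ and $S=\chi\bm I+uR$. For small $\epsilon_0$, the matrix $S$ is positive definite throughout $\Omega_{\epsilon_0}$, for every $R\in{\cal R}$. Let $h=Sb+\zeta$, where $\zeta\sim{\cal N}(0,S)$ is independent of $b$. Equation (\ref{eq:F}) becomes
\[
F(S)=\tfrac12K\chi\,\E b_1^2-\E\ln Z(h),\qquad
Z(h)=\prod_iZ_1(h_i)\ \Big\langle\prod_{i<j}e^{-uR_{ij}x_ix_j}\Big\rangle_h .
\]
Here $Z_1(h_i)=\sum_aP(a)e^{h_ia-\chi a^2/2}$, and $\langle\cdot\rangle_h$ is the average under the corresponding product measure.

Write each edge factor as $1+(e^{-uR_{ij}x_ix_j}-1)$ and expand. The average becomes the partition function of a polymer model. A polymer $\sigma$ is a connected set of edges, and two polymers are compatible when they share no vertex.

If $|{\rm Im}\,h_i|<\pi/(3\max{\cal B})$, then $|Z_1(h_i)|\ge\frac12Z_1({\rm Re}\,h_i)$. For such $h$ and for complex $u$ with $|u|<2\epsilon_0$, the polymer weights are holomorphic and bounded by $\omega(\sigma)=(C\epsilon_0)^{|\sigma|}$. At most $(e\Delta)^j$ polymers with $j$ edges contain a given vertex. For small $\epsilon_0$, we therefore have
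\[
\sum_{\sigma\ {\rm meeting}\ \sigma_0}\omega(\sigma)e^{2|\sigma|}\le|\sigma_0|
\qquad\text{for every polymer }\sigma_0 .
\]
Under this condition, the cluster expansion theorem \cite{KP} expresses the logarithm of the polymer partition function as an absolutely convergent sum over clusters. It also states that the absolute values of the terms meeting $\sigma_0$ sum to at most $|\sigma_0|$, even when each weight is replaced by $\omega(\sigma)e^{|\sigma|}$.

Take $\sigma_0$ to be a single edge, and group the clusters by their vertex set $V$, which is connected. We obtain
\begin{equation}
\label{eq:cluster}
\ln Z(h)=\sum_i\ln Z_1(h_i)+\sum_V\varphi_V(u,h_V),\qquad
\sum_{V\ni i}e^{|V|}\sup|\varphi_V|\le C .
\end{equation}
The supremum is over the complex domain above, and $\varphi_V$ depends on the matrix only through $R_V$.

Conditionally on $b$, differentiating $\E\varphi_V(u,h_V)$ with respect to $u$ applies the operator
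\[
\partial_u+(Rb)\cdot\nabla_h+\tfrac12\nabla_h^TR\nabla_h
\]
to $\varphi_V$. Only $O(|V|)$ of its terms act nontrivially, and they have bounded constant coefficients. By Cauchy's estimates, the $k$th derivative is at most $C_k|V|^k\sup|\varphi_V|$. All derivatives of $\ln Z_1$ of positive order are bounded on the real line. Summing by means of Eq.~(\ref{eq:cluster}) and dividing by $K$ proves (a).

For (b), let $F^{(N)}(R)$ be the expression for $F(S)$ obtained by keeping only the sets with $|V|\le N$. It is invariant under equivalence and differs from $F(S)$ by at most $CKe^{-N}$.

Now regard $F^{(N)}(R_U)$ as a function of the index set $U$. The term associated with a set $V$, where singletons are included, is present only when $V\subset U$. Its value depends only on $U\cap\bar V$, where $\bar V$ consists of $V$ and its neighbors. Its alternating sum over $U\subset W$, formed as in Eq.~(\ref{eq:J}), therefore vanishes unless $V\subset W\subset\bar V$. Such a set $W$ is connected and has at most $N(\Delta+1)$ elements. By inversion, $F^{(N)}(R)/K$ is a constant plus a linear combination of finitely many densities, with coefficients independent of $R$. This proves (b).

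\end{document}
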